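# Multi-Attribute Graph Recovery Under Sparse-Group Structure: A Quadratic Gap Between Statistical and Polynomial-Time Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of a Gaussian conditional independence graph with $m$ attributes per node. The precision matrix has bounded eigenvalues and bounded absolute row sums, and each nonzero off-diagonal block has Frobenius norm at least $\kappa\sqrt m$. Up to logarithmic factors, the minimax sample size is shown to be $\kappa^{-2}$ for every $m$, with no irrepresentability condition. For graphs of bounded degree, about $\kappa^{-2}+\min\{m,\kappa^{-4}\}$ samples suffice in polynomial time. Assuming the planted clique conjecture, we prove that no polynomial-time estimator attains a smaller exponent. Efficient computation can therefore square the sample size. This happens with only three nodes and a precision matrix tending to the identity. With at most $k$ nonzero elements per row and $m\ge\kappa^{-8}$, the polynomial-time threshold is $\kappa^{-2}+\min\{k^{3/2}\kappa^{-1},\kappa^{-4}\}$. These thresholds are attained without non-convex penalties, and no penalty optimized in polynomial time can improve their exponents.

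**Index Terms.** Multi-attribute graphs, graph recovery, sparse-group structure, sample complexity, planted clique.

## I. Introduction

A conditional independence graph (CIG) records which components of a random vector remain dependent once all other components are known. For Gaussian data its edges are the nonzero off-diagonal elements of the precision matrix $\Omega$ [1]. In a multi-attribute graph each of the $p$ nodes carries $m$ variables, and an edge is a nonzero $m\times m$ block of $\Omega$ [2].

When $m$ is large, it is natural to use sparsity within the blocks as well as among them. This is the purpose of the sparse-group lasso [3] and of the non-convex log-sum and SCAD versions proposed by Tugnait [4]. The guarantees in [4] require a sample size that grows at least as fast as $m^3$, and the sharper ones also require irrepresentability conditions. Two questions remain. How many samples does graph recovery need when both kinds of sparsity are used fully? Can a non-convex penalty, optimized by a practical algorithm, reach that number?

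This paper answers the first question up to logarithmic factors. It answers the second in the negative for large $m$, under the planted clique conjecture.

### A. Related Work

For $m=1$, recovery by penalized likelihood is analyzed in [5] under irrepresentability, and in [6] without it. With bounded row sums, the linear program CLIME [7] recovers edges of strength $\kappa$ from $O(\kappa^{-2}\ln p)$ samples, so efficiency costs nothing in the exponent. The multi-attribute recovery guarantees of [2], [4] have sample sizes polynomial in $m$. Tests for submatrices of a sparse precision matrix are developed in [8].

Reductions from planted clique are known for sparse principal components, submatrix detection, sparse canonical correlation and sparse matrix detection [9]–[13]. Detection of several planted structures is studied in [14], [15]. These works compare a signal with pure noise, and Remark 3 explains why such a comparison cannot give our result. For Gaussian graph learning, [16] gives low-degree evidence of a gap using nearly singular covariance matrices. Low-degree bounds for testing one planted model against another appear in [17].

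Our reduction uses the Bernoulli-to-Gaussian map of [10] and the random rotations of [12]. Its closest methodological predecessors are the hardness amplification results of Hirahara and Shimizu [18] and Nagda and Raghavendra [19]. From [19] we take the idea of amplifying a very small advantage by a noise operator and then applying anti-concentration. Our upper bounds use de-biasing [20], cross-product estimates of squared norms [21], neighborhood certification [22], Maurey's sampling argument with the matrix Bernstein inequality [23], and estimation by tests on a net [24].

### B. Our Contributions

Theorem 1 shows that the minimax sample size is $\kappa^{-2}$ up to logarithms, however many attributes there are. Theorem 2 gives polynomial-time guarantees. The main result, Theorem 3, proves matching computational lower bounds from the ordinary planted clique conjecture.

In the hard instances it is easy to see that two nodes are dependent. What is hard is to decide whether a third node explains that dependence. We construct two families of models, each containing polynomially many hidden cycles, which differ only in one sign per cycle. This sign determines whether an edge is present, and we show that efficient algorithms cannot read it.

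### C. Outline

Sec. II states the model. Sec. III describes the edge test, and Sec. IV the estimators used with it. The results are in Sec. V, and the hard family is in Sec. VI. Appendices A, B and C contain the proofs.

### D. Notation

We write $[p]=\{1,\dots,p\}$ and $\langle A,B\rangle={\rm tr}(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The sum of the fourth powers of the singular values is $\|A\|_{(4)}^4$. The largest absolute element is $\|A\|_\infty$, and the largest absolute row sum is $\|A\|_{1,\infty}$. Recall that $\|A\|^2\le\|A\|_{1,\infty}\|A^\top\|_{1,\infty}$.

Standard basis vectors are $e_a$. The constants $C,C_1,C_2,\dots$ depend only on $\beta$ in (A1) below, and $C_d$ also depends on $d$. Unnumbered constants may change from line to line.

## II. System Model

Let $N=mp$ with $p\ge2$. We observe $n$ i.i.d. copies of $x=[z_1^\top\cdots z_p^\top]^\top\sim\mathcal N(0,\Sigma)$, where $z_i\in\mathbb R^m$. Define $E_i\in\mathbb R^{N\times m}$ by $z_i=E_i^\top x$, and put
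$$\Omega=\Sigma^{-1},\qquad \Omega_i=\Omega E_i,\qquad \Omega^{(ij)}=E_i^\top\Omega E_j .$$
The edge set of the CIG is $\mathcal E=\{\{i,j\}:i\ne j,\ \Omega^{(ij)}\neq0\}$. The sample covariance of the observations in use is denoted by $\hat\Sigma$.

Fix $\beta\ge2$, let $0<\kappa\le1/2$, and set $L=\ln(mp/\kappa)$. We use the following assumptions.

- **(A1)** The eigenvalues of $\Omega$ lie in $[1/\beta,\beta]$.
- **(A2)** Each node has at most $d$ neighbors, and each row of $\Omega$ has at most $k$ nonzero elements.
- **(A3)** $\|\Omega^{(ij)}\|_F\ge\kappa\sqrt m$ for every $\{i,j\}\in\mathcal E$.
- **(A4)** $\|\Omega\|_{1,\infty}\le\beta$.

Let $\mathcal P$ be the class defined by (A1)–(A4), and let $\mathcal P_0\supseteq\mathcal P$ be defined by (A1)–(A3). Estimators may use $\beta,\kappa,k,d$.

Assumption (A2) expresses the two levels of sparsity, and is vacuous for $d=p-1$ and $k=N$. Assumption (A4) is the usual $\ell_1$ form of element-wise sparsity. Assumption (A3) is the minimum block norm condition of [4], scaled so that $\kappa^2$ is the squared edge strength per attribute.

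The computational lower bound rests on the following standard conjecture (see, e.g., [19, Conjecture 1.1]).

**Conjecture PC.** Fix $\epsilon\in(0,1/2)$. Under the null hypothesis we observe the random graph $G(V,1/2)$. Under the alternative, each of its $V$ vertices is selected independently with probability $V^{-1/2-\epsilon}$, and the selected vertices are joined into a clique. For every randomized polynomial-time test, the sum of the two error probabilities stays bounded away from zero for all large $V$.

As usual for reductions to continuous models [12], real arithmetic and sampling from standard distributions count as elementary operations.

## III. Bias-Corrected Edge Test

Suppose that $\Theta_i=\Omega_i+\Delta_i$, $i\in[p]$, are preliminary estimates. From a fresh batch of data, form
$$\hat M_{ij}=\Theta_i^\top E_j+E_i^\top\Theta_j-\Theta_i^\top\hat\Sigma\,\Theta_j. \tag{1}$$
Expanding (1) and using Hölder's inequality for singular values gives
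$$\mathbb E\hat M_{ij}=\Omega^{(ij)}-\Delta_i^\top\Sigma\Delta_j,\qquad \|\Delta_i^\top\Sigma\Delta_j\|_F\le\beta\|\Delta_i\|_{(4)}\|\Delta_j\|_{(4)}. \tag{2}$$
The bias is thus at most $\kappa\sqrt m/4$ whenever
$$\|\Theta_i\|\le2\beta,\qquad\|\Theta_i-\Omega_i\|_{(4)}^4\le\frac{m\kappa^2}{16\beta^2},\qquad i\in[p]. \tag{3}$$

We decide on edges by the following *cross-product rule*. Given $2J$ independent copies of a random $m\times m$ matrix, pair them and compute the $J$ inner products. Return "large" if more than half exceed $m\kappa^2/4$, and "small" otherwise. The pair $\{i,j\}$ is declared an edge when the rule returns "large" for $\hat M_{ij}$.

## IV. Optimization

The first two procedures supply estimates for Sec. III. The third is intended for small $m$. If a step has no solution, the procedure returns an arbitrary answer.

### A. Convex Pilot

Put $\lambda=C_1\sqrt{L/n}$. For each $a\in[N]$, solve the CLIME program [7]
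$$y_a\in\arg\min\{\|y\|_1:\ \|\hat\Sigma y-e_a\|_\infty\le\lambda\}.$$
Set $w_0=2\beta$ when using (A4), and $w_0=C_2k\lambda$ when using (A2). The pilot is any symmetric $\tilde\Theta$ satisfying the convex constraints
$$\|\tilde\Theta\|\le2\beta,\qquad\|\tilde\Theta e_a-y_a\|_1\le2w_0,\qquad\|\tilde\Theta e_a-y_a\|_2^2\le4C_3\lambda w_0,\qquad a\in[N]. \tag{4}$$

### B. Exhaustive Refinement

Given a node $i$, a center $\Theta_0\in\mathbb R^{N\times m}$ and a radius $w$, define
$$\mathcal K=\{\Theta:\ \|\Theta\|\le2\beta,\ \|\Theta-\Theta_0\|_{1,\infty}\le w,\ \|(\Theta-\Theta_0)^\top\|_{1,\infty}\le w\}.$$
Use the scales $\rho=w,w/2,w/4,\dots$, ending with the first one that is at most $\sqrt{\kappa/\beta}/10$. Put
$$H_\rho=C_4mw^2L^2/\rho^2,\qquad \varepsilon_\rho(T)=C_5\big(\|T\|_F\sqrt{H_\rho/n}+H_\rho/n\big),\qquad R_\rho=\frac{C_6H_\rho}{n\rho^2}.$$

1. At each scale take a smallest net $\mathcal K_\rho\subseteq\mathcal K$ of spectral radius $\rho/(4\beta^2)$.
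2. For $A,B\in\mathcal K_\rho$, let $T_{AB}$ be $A-B$ with all singular values at most $\rho$ set to zero. Select $A_\rho$ as any $A\in\mathcal K_\rho$ satisfying
$$|\langle\hat\Sigma A-E_i,T_{AB}\rangle|\le\frac{\rho}{4\beta}\|T_{AB}\|_*+\varepsilon_\rho(T_{AB})\quad\text{for all }B\in\mathcal K_\rho. \tag{5}$$
3. Return any $\Theta_i\in\mathcal K$ such that, at every scale, $\Theta_i-A_\rho$ has at most $R_\rho$ singular values above $2\rho$.

This procedure does not run in polynomial time.

### C. Neighborhood Search

For a set $W$ of nodes, let $\Sigma_{WW}$ be the covariance of their attributes. A batch of $n_0$ samples gives the unbiased estimate
$$\hat\Psi_W=\frac{n_0-m|W|-1}{n_0}\,(\hat\Sigma_{WW})^{-1}$$
of $\Psi_W=(\Sigma_{WW})^{-1}$.

Fix a node $i$ and consider disjoint sets $A,B\subseteq[p]\setminus\{i\}$ of size at most $d$. Call $A$ admissible if, for all such $B$ and all $j\in B$, the cross-product rule returns "small" for block $(i,j)$ of $\hat\Psi_{\{i\}\cup A\cup B}$. Estimate the neighborhood of $i$ by a smallest admissible set.

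## V. Theoretical Analysis

### A. Analysis Without Computational Constraints

**Theorem 1 (Statistical Limit).** In each of the first two cases, there is an estimator with $P(\hat{\mathcal E}=\mathcal E)\ge1-\kappa/(mp)$ uniformly over the stated class.

- (i) The class is $\mathcal P$, and $n\ge CL^3\kappa^{-2}$.
- (ii) The class is $\mathcal P_0$, and $n\ge CL^2(\kappa^{-2}+k\kappa^{-1})$.
- (iii) Conversely, if $k\ge2$, $d\ge1$ and $n\le\kappa^{-2}/5$, every estimator errs with probability at least $0.4$ for some $\Omega\in\mathcal P$. $\bullet$

**Remark 1.** Part (i) places no restriction on $k$ or $d$, and $m$ enters only through $L$. The graph can be recovered from far fewer samples than there are attributes in one node. $\Box$

### B. Analysis With Computational Constraints

**Theorem 2 (Polynomial-Time Recovery).** The success probability in Theorem 1 is attained in polynomial time in each of the following cases.

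- (i) The class is $\mathcal P$, and $n\ge CL\kappa^{-4}$.
- (ii) The class is $\mathcal P_0$, and $n\ge CL(\kappa^{-2}+k^{3/2}\kappa^{-1})$.
- (iii) The class is $\mathcal P_0$ with $d$ fixed, and $n\ge C_dL(\kappa^{-2}+m)$. $\bullet$

Theorem 2 is assembled from established techniques, and part (i) is essentially the column-wise error bound for CLIME. Its role is to show that the next theorem is sharp.

Fix $\beta\ge2$, $d\ge2$ and positive rationals $\mu,\nu,\theta$. Let $1/\kappa\to\infty$ through the integers, with
$$m=\lceil\kappa^{-\mu}\rceil,\qquad k=\lceil\kappa^{-\nu}\rceil,\qquad n=\lceil\kappa^{-\theta}\rceil. \tag{6}$$
The number of nodes $p\ge3$ is a constant or a rounded rational power of $1/\kappa$.

**Theorem 3 (Computational Limit).** Assume Conjecture PC, and suppose that one of the following holds:

- (i) $\nu\ge2$ and $\theta<\min\{\mu,4\}$;
- (ii) $\nu<2$, $\mu\ge8$ and $\theta<1+3\nu/2$.

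Then every randomized polynomial-time estimator satisfies
$$\sup_{\Omega\in\mathcal P}P(\hat{\mathcal E}\ne\mathcal E)>1/3$$
for all sufficiently small $\kappa$. This remains true over the subclass in which all but three nodes are isolated and $\|\Omega-I\|_{1,\infty}\le n^{-c}$, for some $c=c(\mu,\nu,\theta)>0$. $\bullet$

Define the *sample exponent* as the infimum of those $\theta$ for which the worst-case error probability can tend to zero. Theorems 1–3 give the following exact values.

**Corollary 1.** Under Conjecture PC, the sample exponents over $\mathcal P$ are:

| Regime | Unlimited computation | Polynomial time |
|---|---|---|
| $\mu\le2$ or $\nu\le2/3$ | $2$ | $2$ |
| $\nu\ge2$, $\ 2\le\mu\le4$ | $2$ | $\mu$ |
| $\nu\ge2$, $\ \mu\ge4$ | $2$ | $4$ |
| $2/3\le\nu\le2$, $\ \mu\ge8$ | $2$ | $1+3\nu/2$ |

In particular, when $k$ is unrestricted, the polynomial-time exponent is $\max\{2,\min\{\mu,4\}\}$ for every $\mu$. $\bullet$

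**Remark 2.** Theorem 3 covers the sparse-group lasso, log-sum and SCAD procedures of [3], [4], run for polynomially many iterations with any efficient tuning and post-processing. In the hard subclass $\|\Sigma\otimes\Sigma-I\|_{1,\infty}\to0$, so the element-wise irrepresentability condition of [4], [5] holds with its parameter tending to one.

The gap also persists without (A4). Over $\mathcal P_0$, with $2/3<\nu\le2$ and $\mu\ge8$, the polynomial-time exponent is $1+3\nu/2$. The exponent with unlimited computation is at most $\max\{2,1+\nu\}$. $\Box$

**Remark 3.** Let $p$ be fixed. Every model in $\mathcal P$ that has an edge satisfies $\|\Sigma-I\|_F\ge\kappa\sqrt m/\beta$. The cross-product rule, applied to $\hat\Sigma-I$ with a rescaled threshold, therefore separates it from white noise using $O(\kappa^{-2})$ samples. A proof of Theorem 3 must compare two models that both contain detectable structure. $\Box$

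## VI. A Three-Node Example

Fix an odd integer $\ell\ge3$. Choose $\ell$ disjoint *pools*, each containing $m'=\lfloor m/\ell\rfloor$ attributes. Pool $1$ lies in node 1, pools $2,\dots,\ell-1$ lie in node 2, and pool $\ell$ lies in node 3.

For small $b>0$, let $D$ be the tridiagonal matrix of order $\ell-2$ with diagonal elements $1+2b$ and adjacent elements $b$. Put $\gamma=b^{\ell-1}/\det D$. For $\sigma=\pm1$, define the $\ell\times\ell$ matrix
$$B_\sigma=b\sum_{j=1}^{\ell-1}(e_j+e_{j+1})(e_j+e_{j+1})^\top+\gamma(e_\ell+\sigma e_1)(e_\ell+\sigma e_1)^\top. \tag{7}$$

A *ring of sign $\sigma$* consists of a set $S_j$ of $s$ attributes in each pool $j$, together with auxiliary signs $\xi_j=\pm1$. It adds $UB_\sigma U^\top$ to the covariance, where column $j$ of $U$ is $\xi_j\mathbf 1_{S_j}/\sqrt s$. We consider covariances equal to $I$ plus the contributions of
$$r=\lfloor m'/(2s)\rfloor$$
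rings with disjoint supports.

For example, when $\ell=3$,
$$I+B_\sigma=\begin{bmatrix}1+b+\gamma&b&\sigma\gamma\\ b&1+2b&b\\ \sigma\gamma&b&1+b+\gamma\end{bmatrix},\qquad\gamma=\frac{b^2}{1+2b}.$$
For $\sigma=+1$, the middle variable exactly explains the correlation between the outer two. For $\sigma=-1$, that correlation has the same size and the opposite sign.

**Lemma 1.** Let $\ell$ be fixed, $b\to0$ and $s/m\to0$. If all rings have sign $+1$, the graph is the path $1-2-3$. If all have sign $-1$, it is the triangle on these nodes. In both cases:

- each row of $\Omega$ has at most $\ell s$ nonzero elements;
- $\|\Omega-I\|_{1,\infty}=O(b)$;
- every edge satisfies $\|\Omega^{(ij)}\|_F\ge c_\ell\,b^{\ell-1}\sqrt{m/s}$, where $c_\ell>0$. $\bullet$

Appendix C shows that the path and the triangle are computationally indistinguishable when the supports are random and the parameters are suitably chosen.

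## VII. Conclusions

Under bounded eigenvalues and row sums, the statistical cost of recovering a multi-attribute graph depends only logarithmically on the number of attributes. The polynomial-time cost behaves differently. Under Conjecture PC, and with $k$ unrestricted, it begins to grow at $m\approx\kappa^{-2}$ and reaches the square of the statistical cost at $m\approx\kappa^{-4}$. Convex programs and a least-squares neighborhood search attain these limits.

The results concern worst-case exponents, and are compatible with the gains observed for the log-sum penalty at $m=4$ in [4]. We have not determined the optimal logarithmic factors, the polynomial-time exponent for $2/3<\nu<2$ and $2<\mu<8$, or the full dependence on a growing degree $d$.

## Appendix A: Technical Lemmas

We use the standard Gaussian quadratic form inequality [25, Ch. 2]. For a fixed matrix $Q$ and $y>0$, assumption (A1) gives
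$$P\Big(|\langle\hat\Sigma-\Sigma,Q\rangle|>2\beta\|Q\|_F\sqrt{y/n}+2\beta\|Q\|y/n\Big)\le2e^{-y}. \tag{8}$$
Also, ${\rm Var}\langle\hat\Sigma,Q\rangle\le2\beta^2\|Q\|_F^2/n$.

**Lemma 2.** (a) Let $\hat M$ be a random $m\times m$ matrix with mean $M$. Suppose ${\rm Var}\langle A,\hat M\rangle\le v\|A\|_F^2$ for all $A$, where $v\le\kappa^2/100$. With error probability at most $e^{-J/8}$, the cross-product rule returns "small" if $\|M\|_F\le\kappa\sqrt m/4$, and "large" if $\|M\|_F\ge3\kappa\sqrt m/4$.

(b) Under (A1), (A3) and (3), the test of Sec. III recovers $\mathcal E$ from $CL\kappa^{-2}$ fresh samples, with error probability at most $e^{-L}/3$. $\bullet$

*Proof.* (a) Write two independent copies as $M+W_1$ and $M+W_2$. Their inner product is
$$\|M\|_F^2+\langle M,W_1\rangle+\langle M,W_2\rangle+\langle W_1,W_2\rangle.$$
The three random terms are centered and uncorrelated, so the variance is at most $2v\|M\|_F^2+v^2m^2$. In either case of the lemma, the mean is at distance at least $\max\{m\kappa^2/6,\|M\|_F^2/2\}$ from the threshold. By Chebyshev's inequality, one comparison is wrong with probability at most
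$$24v/(m\kappa^2)+36v^2/\kappa^4<1/4.$$
Hoeffding's inequality gives the bound for the majority.

(b) For batches of size $n_0$, the variance bound following (8), with $Q=\Theta_iA\Theta_j^\top$, permits $v=32\beta^6/n_0$. Take $n_0=\lceil3200\beta^6\kappa^{-2}\rceil$ and $J=\lceil CL\rceil$. Now apply (2), part (a), and a union bound over node pairs. $\blacksquare$

**Lemma 3.** Assume (A1). Suppose that either (A4) holds and $n\ge CL$, or (A2) holds and $n\ge CkL$, with the corresponding $w_0$. With probability at least $1-e^{-L}/3$, the pilot is found in polynomial time and
$$\|\tilde\Theta-\Omega\|_{1,\infty}\le3w_0,\qquad\|(\tilde\Theta-\Omega)E_i\|_{(4)}^4\le Cm\lambda w_0^3,\quad i\in[p].\qquad\bullet$$

*Proof.* By (8) and a union bound, $\|\hat\Sigma\Omega-I\|_\infty\le\lambda$ outside an event of probability $e^{-L}/6$, if $C_1$ is large enough. By [26, Theorem 1], outside an event of probability at most $c_1e^{-c_2n}\le e^{-L}/6$, where $c_1,c_2$ are absolute constants,
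$$\tfrac14\|\Sigma^{1/2}\delta\|_2\le(\delta^\top\hat\Sigma\delta)^{1/2}+9\sqrt{\beta\ln N/n}\,\|\delta\|_1\quad\text{for all }\delta\in\mathbb R^N.$$

Assume both bounds, and let $\delta=y_a-\Omega e_a$. Since $\Omega e_a$ is feasible for CLIME, $\|y_a\|_1\le\|\Omega e_a\|_1$ and $\|\hat\Sigma\delta\|_\infty\le2\lambda$. Hence
$$\|\delta\|_2^2\le C(\lambda\|\delta\|_1+\lambda^2\|\delta\|_1^2). \tag{9}$$

Under (A4), $\|\delta\|_1\le2\beta$. Under (A2), the $\ell_1$ mass of $\delta$ off the support of $\Omega e_a$ is at most its mass on that support, so $\|\delta\|_1^2\le4k\|\delta\|_2^2$. For $n\ge CkL$ the last term of (9) can then be absorbed, which gives $\|\delta\|_1\le C_2k\lambda$. In both cases $\|\delta\|_1\le w_0$ and $\lambda w_0\le C$. Thus (9) yields $\|\delta\|_2^2\le C_3\lambda w_0$.

It follows that $\Omega$ satisfies (4) with inverse-polynomial slack, so the ellipsoid method finds a feasible point in polynomial time. The columns of $\Delta=\tilde\Theta-\Omega$ have $\ell_1$ norm at most $3w_0$ and squared $\ell_2$ norm at most $9C_3\lambda w_0$. By symmetry, $\|\Delta\|\le\|\Delta\|_{1,\infty}\le3w_0$. Finally, $\|\Delta E_i\|_{(4)}^4\le\|\Delta\|^2\|\Delta E_i\|_F^2$. $\blacksquare$

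**Lemma 4.** For $0<\eta\le w$, the set $\mathcal K$ contains an $\eta$-net in spectral norm with log-cardinality at most $Cm(w/\eta)^2L^2$. $\bullet$

*Proof.* Let $\Theta\in\mathcal K$ and $\Delta=\Theta-\Theta_0$, so that $\sum_{a,a'}|\Delta_{aa'}|\le mw$. Let $G$ equal $mw\,{\rm sign}(\Delta_{aa'})e_ae_{a'}^\top$ with probability $|\Delta_{aa'}|/(mw)$, and zero with the remaining probability. Then
$$\mathbb EG=\Delta,\qquad\|G\|\le mw,\qquad\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}\le mw^2.$$
By the matrix Bernstein inequality [23, Corollary 6.2.1], the average $\bar G$ of $J$ independent copies satisfies
$$\mathbb E\|\bar G-\Delta\|\le\sqrt{\frac{2mw^2\ln(2N)}{J}}+\frac{2mw\ln(2N)}{3J}.$$
This is at most $\eta/2$ for $J=\lceil32m(w/\eta)^2\ln(2N)\rceil$.

The average takes values in a set of at most $(2Nm+1)^J$ matrices that does not depend on $\Delta$. So that many balls of radius $\eta/2$ cover $\mathcal K$. Choose one point of $\mathcal K$ from each ball that meets it. $\blacksquare$

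**Lemma 5.** Assume (A1). Suppose that, for each $i$, the set $\mathcal K$ is fixed and contains $\Omega_i$, and that $w=O(N)$. If $n\ge Cw^2L^3\kappa^{-2}$, the refined estimates satisfy (3) with probability at least $1-e^{-L}/3$. $\bullet$

*Proof.* By Lemma 4, we can choose $C_4$ so that $H_\rho\ge\max\{L,\ln|\mathcal K_\rho|\}$. There are at most $CL$ scales. Apply (8) to $Q=T_{AB}A^\top$, for which $\|Q\|_F\le2\beta\|T_{AB}\|_F$ and $\|Q\|\le8\beta^2$. Take $y$ to be a large multiple of $H_\rho$. A union bound shows that, with the stated probability,
$$|\langle(\hat\Sigma-\Sigma)A,T_{AB}\rangle|\le\varepsilon_\rho(T_{AB}) \tag{10}$$
for all nodes, scales and pairs of net points. Assume this event.

*One scale.* Let $A^0\in\mathcal K_\rho$ be within $\rho/(4\beta^2)$ of $\Omega_i$. Then $\|\Sigma A^0-E_i\|\le\rho/(4\beta)$. By (10), $A^0$ satisfies (5), so $A_\rho$ exists.

Put $T=T_{A_\rho A^0}$. Then $T=(A_\rho-A^0)\Pi$ for an orthogonal projection $\Pi$, and $\rho\|T\|_*\le\|T\|_F^2$. By (5) and (10),
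$$\frac{\|T\|_F^2}{\beta}\le{\rm tr}(T^\top\Sigma T)=\langle\Sigma(A_\rho-A^0),T\rangle\le\frac{\rho}{2\beta}\|T\|_*+2\varepsilon_\rho(T)\le\frac{\|T\|_F^2}{2\beta}+2\varepsilon_\rho(T).$$
Solving this inequality gives $\|T\|_F^2\le C_6H_\rho/n$, and hence ${\rm rank}(T)\le R_\rho$. Since $\|A_\rho-\Omega_i-T\|\le2\rho$, the matrix $A_\rho-\Omega_i$ has at most $R_\rho$ singular values above $2\rho$.

*All scales.* We have shown that $\Omega_i$ is feasible in step 3. For any feasible $\Theta_i$, Weyl's inequality shows that $\Theta_i-\Omega_i$ has at most $2R_\rho$ singular values above $4\rho$. It has none above $2w$. Let $\rho_0$ be the last scale, and group the singular values into the intervals $(4\rho,8\rho]$. This gives
$$\|\Theta_i-\Omega_i\|_{(4)}^4\le m(4\rho_0)^4+\sum_\rho2R_\rho(8\rho)^4\le\frac{m\kappa^2}{32\beta^2}+\frac{Cmw^2L^3}{n},$$
which proves (3). $\blacksquare$

## Appendix B: Proofs of Theorems 1 and 2

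*Proof of Theorem 1.* Use disjoint thirds of the data for the pilot, the refinement and the edge test.

(i) Take $\Theta_0=0$ and $w=\beta$. By (A4), $\Omega_i\in\mathcal K$. Apply Lemmas 5 and 2(b).

(ii) We may assume $k\le N$. Take $\Theta_0=\tilde\Theta E_i$ and $w=3w_0\le Ck\sqrt{L/n}$. On the event of Lemma 3, $\Omega_i\in\mathcal K$. The condition of Lemma 5 holds for $n\ge CL^2k/\kappa$, and Lemma 2(b) finishes the argument.

(iii) Compare $\Sigma=I$ with the model in which nodes 1 and 2 have covariance
$$\begin{bmatrix}I&\kappa P\\ \kappa P^\top&I\end{bmatrix},$$
where $P$ is a uniformly random signed permutation matrix. The other nodes remain standard and independent. The nontrivial part of the precision matrix is
$$\frac1{1-\kappa^2}\begin{bmatrix}I&-\kappa P\\-\kappa P^\top&I\end{bmatrix}.$$
Each such model lies in $\mathcal P$ and has the edge $\{1,2\}$.

Gaussian integration shows that the likelihood ratios for $P$ and $P'$ have inner product $\det(I-\kappa^2PP'^\top)^{-n}$ under $\Sigma=I$. For independent $P,P'$, the matrix $PP'^\top$ is again a uniform signed permutation. Each of its cycles of length $j$ contributes a factor $1\pm\kappa^{2j}$ to the determinant, with an independent fair sign. If $K_j$ counts the cycles of length $j$, the chi-square divergence of the mixture therefore satisfies
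$$1+\chi^2=\mathbb E\prod_ja_j^{K_j},\qquad a_j=\tfrac12\big[(1-\kappa^{2j})^{-n}+(1+\kappa^{2j})^{-n}\big].$$

The binomial series gives $0\le a_j-1\le2n^2\kappa^{4j}$. The joint factorial moments of the $K_j$ are at most those of independent Poisson variables with means $1/j$ [27, Ch. 1]. Hence
$$1+\chi^2\le\exp\Big(\sum_j\frac{a_j-1}{j}\Big)\le e^{3n^2\kappa^4}\le e^{0.12}.$$
The total variation distance is at most $\sqrt{\chi^2}/2<0.2$, so one of the two error probabilities is at least $0.4$. $\blacksquare$

*Proof of Theorem 2.* For (i) and (ii), compute the pilot on half of the data and set $\Theta_i=\tilde\Theta E_i$. By Lemma 3, condition (3) holds once $C\lambda w_0^3\le\kappa^2$. With $w_0=2\beta$, this follows from $n\ge CL\kappa^{-4}$. With $w_0=C_2k\lambda$, it follows from $n\ge CLk^{3/2}/\kappa$. Apply Lemma 2(b) to the other half.

For (iii), use the neighborhood search with $n_0=(2d+2)m+\lceil800\beta^2\kappa^{-2}\rceil$. Write $f=n_0-m|W|$ and $\Psi=\Psi_W$. The inverse Wishart moment formulas [28] state that $\mathbb E\hat\Psi=\Psi$ and
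$${\rm Cov}(\hat\Psi_{ab},\hat\Psi_{a'b'})=\frac{2\Psi_{ab}\Psi_{a'b'}+(f-1)(\Psi_{aa'}\Psi_{bb'}+\Psi_{ab'}\Psi_{ba'})}{f(f-3)}.$$
Since $\|\Psi\|\le\beta$, each block satisfies the hypothesis of Lemma 2(a) with
$$v=\frac{2\beta^2(m+f)}{f(f-3)}\le\frac{8\beta^2}{f}\le\frac{\kappa^2}{100}.$$
There are $p^{O(d)}$ tests. With $J=\lceil C_dL\rceil$, all the conclusions of Lemma 2(a) hold simultaneously with probability at least $1-e^{-L}$.

If $W$ contains $i$ and all its neighbors, the Schur complement formula gives $\Psi_W^{(ij)}=\Omega^{(ij)}$. The true neighborhood is therefore admissible. If $A$ omits a neighbor, taking $B$ to be the set of omitted neighbors shows that $A$ is not admissible. The true neighborhood is thus the unique smallest admissible set. $\blacksquare$

## Appendix C: Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* The columns of the matrices $U$, over all rings, are orthonormal. Therefore
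$$\Omega=I+\sum_{\rm rings}U\big[(I+B_\sigma)^{-1}-I\big]U^\top.$$
The support and row-sum bounds follow, since $(I+B_\sigma)^{-1}=I-B_\sigma+O(b^2)$. Elements $(1,2)$ and $(\ell-1,\ell)$ of this inverse equal $-b+O(b^2)$.

Because $\ell$ is odd, $[D^{-1}]_{1,\ell-2}=b^{\ell-3}/\det D$. The Schur complement of $D$ in $I+B_\sigma$ thus has off-diagonal element
$$\sigma\gamma-b^2[D^{-1}]_{1,\ell-2}=(\sigma-1)\gamma,$$
and diagonal elements $1+O(b)$. So element $(1,\ell)$ of the inverse is exactly zero for $\sigma=+1$, and is $2b^{\ell-1}(1+O(b))$ for $\sigma=-1$. Squared Frobenius norms add over the $r\sim m/(2\ell s)$ rings, which gives the remaining claims. $\blacksquare$

### A. The Reduction

Fix an odd $\ell\ge3$ and $\epsilon\in(0,1/2)$. Implied constants may now depend on these and on the exponents in (6). Given $s$, set
$$\pi=(2\ell n)^{-1/2-\epsilon},\qquad t=\lfloor\pi n/2\rfloor,\qquad u=\lceil2s/\pi\rceil,\qquad\eta=n^{-\epsilon},$$
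$$b=\frac{s\eta^4t}{4n}\asymp sn^{-1/2-5\epsilon},\qquad q=\frac{2u}{m'}\asymp\frac{sn^{1/2+\epsilon}}{m}. \tag{11}$$
We will choose the parameters so that, for some constant $\zeta>0$,
$$s\to\infty,\qquad u\le n,\qquad q\to0,\qquad rq^{\ell/2}\le n^{-2\zeta}. \tag{12}$$
These conditions imply $b=O(n^{-6\epsilon})$.

Pool indices are read modulo $\ell$. Put $b_j=b$ for $j<\ell$ and $b_\ell=\gamma$. Put $\sigma_1=\sigma$ and $\sigma_j=1$ for $j\ne1$. By (7), the columns of the $n\times N$ data matrix that belong to one ring can be written as
$$X_a=\frac{\xi_j}{\sqrt s}\Big(\sqrt{b_j}\,g_j+\sigma_j\sqrt{b_{j-1}}\,g_{j-1}\Big)+Z_a,\qquad a\in S_j. \tag{13}$$
Here all $g_j$ and $Z_a$ are independent $\mathcal N(0,I_n)$ vectors.

Let $\mathcal H_i$ be the law of the data when $i$ rings have sign $-1$ and $r-i$ have sign $+1$. The disjoint supports and the auxiliary signs are uniformly random. Suppose that a polynomial-time test accepts $X$ with probability $F(X)$, and that
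$$\mathbb E_{\mathcal H_r}F-\mathbb E_{\mathcal H_0}F\ge1/3. \tag{14}$$

Let $Y$ be an array of $2\ell$ matrices $Y^{j,j},Y^{j-1,j}\in\mathbb R^{n\times u}$, $j\in[\ell]$. Call an array $Y_0$ a *pattern* if each of its matrices has the form $Y_0^{j,j'}=\mathbf 1_{I_j}\mathbf 1_{T_{j'}}^\top$, for sets with $|I_j|=t$ and $|T_{j'}|=s$. The letters $Z,Z'$ denote independent standard Gaussian arrays of the same shape.

We define a randomized map $\Phi_\sigma$ from arrays to data matrices. It generates $r-1$ rings itself and uses its input for the last one.

1. Draw $i$ uniformly from $\{0,\dots,r-1\}$. Generate the columns of $r-1$ random disjoint rings, exactly $i$ of them with sign $-1$. Fill the columns outside the pools with standard noise. At least $m'/2$ positions in each pool remain *free*.
2. Independently for each $j$, draw a uniform injection $\phi_j$ of $[u]$ into the free positions of pool $j$. Draw also a Haar orthogonal matrix $O_j$ of order $n$, a fair sign $\xi_j$, and a chi variable $\chi_j$ with $n$ degrees of freedom. Set
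$$\alpha_j=\sqrt{b_j/b}\ \frac{\min\{\chi_j,\sqrt{2n}\}}{2\sqrt n}.$$
Since $\gamma\le b$, we have $\alpha_j^2\le1/2$.
3. For $a=\phi_j(v)$, use column $v$ of the input matrices and fresh noise $Z_a$ to form
$$X_a=\xi_j\big(\alpha_jO_jY_v^{j,j}+\sigma_j\alpha_{j-1}O_{j-1}Y_v^{j-1,j}\big)+\sqrt{1-\alpha_j^2-\alpha_{j-1}^2}\,Z_a. \tag{15}$$
Fill the remaining free positions with standard noise.

Averaging over the randomness of these steps, define
$$h_0(Y)=\mathbb E\big[F(\Phi_{-1}(Y))-F(\Phi_{+1}(Y))\,\big|\,Y\big]\in[-1,1].$$
The next lemma shows that a pattern shifts the mean of $h_0$ by much more than its typical size under noise.

**Lemma 6.** Under (12) and (14), for large $n$:

- (a) $\mathbb Eh_0(\eta^2Y_0+Z)\ge1/(4r)$ for every pattern $Y_0$;
- (b) $\mathbb Eh_0(Z)^2\le4q^\ell$. $\bullet$

*Proof.* (a) Given all the choices in step 2, the noise parts of the columns (15) are independent standard Gaussian vectors. They are therefore independent of those choices.

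The vectors $g_j=\chi_jO_j\mathbf 1_{I_j}/\sqrt t$ are independent $\mathcal N(0,I_n)$. Outside an event of probability at most $\ell e^{-n/8}$, no $\chi_j$ is truncated, and then (11) gives
$$\alpha_j\eta^2O_j\mathbf 1_{I_j}=\sqrt{b_j/s}\,g_j.$$
So (15) agrees with (13) for a ring of sign $\sigma$ on the sets $\phi_j(T_j)$. These sets are uniform among the $s$-subsets of the free positions.

Given $i$, the outputs of $\Phi_{-1}$ and $\Phi_{+1}$ are thus within total variation distance $\ell e^{-n/8}$ of $\mathcal H_{i+1}$ and $\mathcal H_i$, respectively. The average over $i$ telescopes. By (14), the mean is at least $1/(3r)-2\ell e^{-n/8}\ge1/(4r)$.

(b) Condition on step 1, and regard $F$ as a function of the free columns. Take its Hoeffding (Efron–Stein) decomposition $F=\sum_AF_A$ under independent standard Gaussian columns [29, Sec. 8.3]. The component $F_A$ depends only on the columns in $A$, and integrates to zero in each of them. The components are orthogonal, with $\sum_A\|F_A\|_2^2\le1$.

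Let $\mathcal I$ be the union of the images of the $\phi_j$. The free columns outside $\mathcal I$ are fresh noise, so only sets $A\subseteq\mathcal I$ contribute to $h_0$.

Next we show that a set $A$ that misses some pool $j_0$ contributes nothing. Fix $Y$ and the injections. If $j_0=1$, the columns in $A$ do not involve $\sigma$. If $j_0>1$, replace
$$(\xi_j,O_j)\quad\text{by}\quad(-\xi_j,-O_j),\qquad j=1,\dots,j_0-1.$$
This substitution preserves the joint law of these variables. In (15), it reverses $\sigma$ in pool 1 and leaves every pool other than $1$ and $j_0$ unchanged. The columns in $A$ therefore have the same law for both values of $\sigma$, and the two contributions of $F_A$ cancel.

Consequently $h_0(Y)=\mathbb E[G_{-1}-G_{+1}\mid Y]$, where
$$G_\sigma=\sum_{\substack{A\subseteq\mathcal I\\ A\text{ meets every pool}}}F_A(\Phi_\sigma(Y)).$$
When $Y=Z$, the free columns are independent and standard Gaussian, given steps 1 and 2. A fixed set that meets every pool lies in $\mathcal I$ with probability at most $q^\ell$. Orthogonality now gives $\mathbb EG_\sigma^2\le q^\ell$. Jensen's inequality and the triangle inequality prove (b). $\blacksquare$

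### B. Amplification

**Lemma 7.** Under Conjecture PC and (12), no polynomial-time test satisfies (14) for infinitely many $n$. $\bullet$

*Proof.* Given such a test, we detect a planted clique on $V=2\ell n$ vertices, with error tending to zero along those $n$.

*Step 1: Smoothing.* Define
$$h(Y)=\mathbb E_{Z'}\,h_0\big(\eta Y+\sqrt{1-\eta^2}\,Z'\big),\qquad\tau=n^{-\zeta}/r.$$
Let $Y_0$ be zero or a pattern. As a function of $Z$, $h(\eta Y_0+Z)$ is the Gaussian noise operator with parameter $\eta$ applied to the bounded function $h_0(\eta^2Y_0+\cdot)$. This operator multiplies Hermite components of degree $j$ by $\eta^j$. Hence
$$h(\eta Y_0+Z)=Q(Z)+R(Z),\qquad\deg Q\le J,\qquad\|R\|_2\le\eta^J,$$
where $Q$ is the orthogonal projection onto polynomials of degree at most $J$.

Since $r$ is polynomially bounded in $n$, we can choose a constant $J$ with $\eta^J\le\tau n^{-2\ell}$. Then $P(|R|>\tau)\le n^{-4\ell}$.

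*Step 2: Noise input.* If $Y_0=0$, Lemma 6(b) and (12) give $\|Q\|_2\le2q^{\ell/2}\le2n^{-\zeta}\tau$. Gaussian hypercontractivity [29, Ch. 11] states that $\|Q\|_y\le(y-1)^{J/2}\|Q\|_2$ for $y\ge2$. Markov's inequality, with a constant $y\ge\max\{2,4\ell/\zeta\}$, yields
$$P(|h(Z)|>2\tau)=O(n^{-4\ell}). \tag{16}$$

*Step 3: Pattern input.* If $Y_0$ is a pattern, Lemma 6(a) gives $\|Q\|_2\ge\mathbb EQ\ge1/(4r)$. The Carbery–Wright inequality [30] states that $P(|Q|\le y\|Q\|_2)\le CJy^{1/J}$ for all $y>0$, with an absolute constant. Therefore, uniformly over patterns,
$$P(|h(\eta Y_0+Z)|\le4\tau)\le CJ(20n^{-\zeta})^{1/J}+n^{-4\ell}=o(1). \tag{17}$$

*Step 4: From a graph to an array.* Fix disjoint ordered vertex sets: $\ell$ row sets of size $n$ and $\ell$ column sets of size $u$. This is possible because $u\le n$. The matrix $Y^{j,j'}$ is obtained from the adjacency bits between row set $j$ and column set $j'$.

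Let $\varphi_0$ and $\varphi_\eta$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\eta,1)$. Independently replace each bit 1 by a draw from $\varphi_\eta$, and each bit 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\eta)_+$. The latter is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$ and at most $n$ attempts.

A fair bit is mapped to $\mathcal N(0,1)$ up to total variation error at most
$$\int(\varphi_\eta-2\varphi_0)_++2^{-n}\le e^{-c/\eta^2}+2^{-n},$$
for some $c>0$. The total error over all entries is $o(1)$. We may thus treat the entries as independent unit-variance Gaussians, with mean $\eta$ between clique vertices and mean zero elsewhere.

*Step 5: Obtaining an exact pattern.* For each choice of a cut point in each of the $2\ell$ vertex sets, form a version of $Y$. In it, every entry whose row or column lies beyond the cut is replaced by fresh standard noise. There are at most $(n+1)^{2\ell}$ versions.

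Under the null hypothesis, every version has the law of $Z$. Under the alternative, the expected clique counts are at least $2t$ in each row set and $2s$ in each column set. With probability $1-o(1)$, the actual counts are at least $t$ and $s$. Some choice of cuts, depending only on the clique, then retains exactly $t$ and $s$ clique vertices. That version has the law of $\eta Y_0+Z$ for a pattern $Y_0$.

*Step 6: The test.* For each version, estimate $h$ by $\lceil n/\tau^2\rceil$ independent simulations. By Hoeffding's inequality, all the estimates are within $\tau$ of their targets with probability $1-o(1)$. Report a clique if some estimate exceeds $3\tau$ in absolute value.

By (16) and a union bound over the versions, the false alarm probability tends to zero. By (17), so does the miss probability. The running time is polynomial, contradicting Conjecture PC. $\blacksquare$

### C. Choice of Parameters

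*Proof of Theorem 3.* If $\theta<2$, the models in the proof of Theorem 1(iii) already give the claim. We may thus assume $\theta\ge2$, so that $n$ determines $\kappa$ and the other parameters.

(i) Since $\mu>\theta$, we can choose an odd $\ell\ge3$ with $(\mu/\theta-1)\ell/2>\mu/\theta$. Since $\theta<4$, we can then choose $\epsilon>0$ with $7\epsilon\ell<1/\theta-1/4$. Put $s=\lceil n^{1/2-2\epsilon}\rceil$.

Then $u\asymp n^{1-\epsilon}$ and $rq^{\ell/2}=O(m(n/m)^{\ell/2})$, so (12) holds. Also $\ell s\le\sqrt n\le k$ for small $\kappa$. Finally, $b\asymp n^{-7\epsilon}$, and
$$b^{\ell-1}/\sqrt s\ge n^{-1/4-7\epsilon\ell}\gg\kappa.$$

(ii) An estimator may discard samples, so we may increase $\theta$ until $2\nu<\theta<1+3\nu/2$. Take $\ell=3$ and $s=\lfloor k/3\rfloor$. Since $\nu+3\theta/2<8\le\mu$, there is an $\epsilon>0$ such that
$$\frac\nu\theta+\epsilon<\frac12,\qquad\nu+\theta\Big(\frac32+3\epsilon\Big)<\mu,\qquad\theta(1+10\epsilon)<1+\frac{3\nu}2.$$
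The first inequality gives $u\le n$. The second gives the rest of (12), because $rq^{3/2}\asymp(sn^{3/2+3\epsilon}/m)^{1/2}$. The third gives
$$b^2/\sqrt s\asymp s^{3/2}n^{-1-10\epsilon}\gg\kappa.$$

In both cases, Lemma 1 shows that $\mathcal H_0$ and $\mathcal H_r$ are mixtures of models in $\mathcal P$. These models have three non-isolated nodes and satisfy $\|\Omega-I\|_{1,\infty}\le n^{-\epsilon}$. The edge $\{1,3\}$ is absent under $\mathcal H_0$ and present under $\mathcal H_r$.

Suppose that a polynomial-time estimator had error probability at most $1/3$ on these models for infinitely many $\kappa$. The test that accepts when $\{1,3\}\in\hat{\mathcal E}$ would then satisfy (14), contradicting Lemma 7. $\blacksquare$
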